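\documentclass[aps,amsmath,onecolumn,pre,nofootinbib]{revtex4-1}
\usepackage{amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Isotropic Matrix Directed Polymers, Repelling Paths and Collapse of the Lyapunov Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Running the matrix Kesten recursion on a lattice defines a directed polymer whose weights are $N\times N$ positive matrices. We study it on $\mathbb Z^d$, for every $d\geqslant1$ and fixed $N$. The weights are real or complex, i.i.d.\ and rotationally invariant, and a weight and its inverse have a finite moment of some positive order. We prove that the product of the $k$ largest eigenvalues of the partition function dominates, in the increasing concave order, the partition function of $k$ scalar polymers with a contact repulsion. As a consequence, strictly inside the light cone, all $N$ eigenvalues grow at a single exponential rate, the free energy of a scalar polymer. When the endpoint is free or on the time axis, their logarithms fluctuate by at most $t^{1/2+o(1)}$, and by at most $t^{\chi+o(1)}$ if the scalar polymer is concentrated on the scale $t^\chi$ in its near-optimal directions. For weights of mean $I$, the total partition function tends either to zero or to an invertible matrix, according to the phase of the scalar polymer. Finally, for $d=1$ and complex noise of small strength $\sigma$, with asymptotically GUE covariance and negligible third moment, we find the limit law of the whole matrix at times of order $\sigma^{-4}$ in terms of the Airy point process.
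\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A product of random numbers has one growth rate. A product of $N\times N$ random matrices has $N$ of them, its Lyapunov exponents, and they are generically distinct. Sums over lattice paths of products of random numbers define directed polymers, with their glassy phase and Kardar-Parisi-Zhang (KPZ) fluctuations. Gauti\'e, Bouchaud and Le Doussal \cite{GBL} introduced the matrix Kesten recursion as a first step towards a theory combining the two, that is, a directed polymer with non-commuting weights. They left this theory as an open direction.

Three questions come first. Does a matrix polymer have $N$ free energies or one? Can it have phases in which only some of its eigenvalues feel strong disorder? Do the lower eigenvalues fluctuate on a larger scale than a scalar polymer? In this paper we address them for rotationally invariant disorder, in every dimension and without integrability. The main tool is a comparison between the spectrum of one matrix polymer and several repelling scalar polymers.

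\subsection{Overview of the scalar polymer}

Let $(Pz)(x)=\frac1{2d}\sum_{|y-x|=1}z(y)$ on $\mathbb Z^d$ and $p_t=P^t\delta_0$. We call $(t,x)$ \emph{accessible} if $p_t(x)>0$. Given i.i.d.\ positive weights $\omega_{t,x}$, the scalar partition functions are
\begin{equation}\label{scalar}
z_0=\delta_0,\qquad z_t(x)=\omega_{t,x}\,(Pz_{t-1})(x),\qquad w_t=\sum_xz_t(x).
\end{equation}
The free energy $\lim t^{-1}\log w_t$ exists by superadditivity. If $\E\omega=1$ then $w_t$ is a martingale, and its limit is either a.s.\ positive (\emph{weak disorder}) or a.s.\ zero (\emph{strong disorder}). Both phases occur for $d\geqslant3$, see \cite{Comets,CY}. For $d=1$, $\log z_t$ is expected to fluctuate on the scale $t^{1/3}$, which is known for the log-gamma polymer \cite{Sep}. At weak noise the model converges to the KPZ equation \cite{AKQ}, whose one-point law is known \cite{ACQ,CLR} and can be expressed through the Airy point process \cite{BG}.

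\subsection{Matrix models}

The recursion of \cite{GBL} is $Z_{n+1}=\sqrt{\epsilon I+Z_n}\,\xi_n\sqrt{\epsilon I+Z_n}$. Spatial models with this symmetrized product have been studied in $d=1$ for special weights. They include the diffusions of O'Connell \cite{OC}, the inverse-Wishart polymer of Arista, Bisi and O'Connell \cite{ABO}, and the matrix stochastic heat equation of Krajenbrink and Le Doussal \cite{KL}. Stationary measures were found in \cite{KL,BO}.

The symmetrized product is neither linear nor monotone in $Z$. The partition function is therefore not a sum over paths, and superadditivity is lost. For this reason Barraquand and Ouyang state the existence of the free energy as a conjecture, even for inverse-Wishart weights \cite[Conjecture 1.13]{BO}. Simulations mentioned in \cite{KL} suggest that for $N=2$ the two eigenvalues grow at the same rate.

\subsection{Definition of the matrix polymer and main results}

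Let $\xi$ be a random positive definite $N\times N$ matrix, real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$). We assume that it is \emph{isotropic}: $O\xi O^\dagger$ has the law of $\xi$ for every orthogonal, respectively unitary, matrix $O$. Except in Theorem \ref{thm:airy}, we also assume that
\begin{equation}\label{moment}
\E\|\xi\|^\eta+\E\|\xi^{-1}\|^\eta<\infty\quad\text{for some }\eta\in(0,1].
\end{equation}
With i.i.d.\ copies $\xi_{t,x}$ of $\xi$, the matrix polymer on $\mathbb Z^d$, $d\geqslant1$, is
\begin{equation}\label{model}
Z_0=\delta_0I,\qquad S_t=PZ_{t-1},\qquad Z_t(x)=\sqrt{S_t(x)}\;\xi_{t,x}\,\sqrt{S_t(x)}.
\end{equation}
For a function $h\geqslant0$ with $\sum_xh(x)p_t(x)>0$ we write $Z_t[h]=\sum_xh(x)Z_t(x)$, and $W_t=Z_t[1]$. Eigenvalues are ordered as $\lambda_1\geqslant\dots\geqslant\lambda_N$. We write $\|\cdot\|_p$ for the $L^p(\PP)$ norm, with $1\leqslant p<\infty$. Constants may depend on $N$, $d$, $p$ and the law of $\xi$.

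The \emph{associated scalar polymer} is \eqref{scalar} with $\omega=\xi_{11}$. We also need its version with $k$ repelling paths. For $\vec x=(x_1,\dots,x_k)$, let $V_s(\vec x)$ be a product of $k$ factors. The $i$th factor is $\omega_{s,x_i}$ if no other $x_j$ equals $x_i$, and is the smaller number $\lambda_N(\xi_{s,x_i})$ otherwise. Summing over $k$ nearest-neighbour paths from the origin, set
\begin{equation}\label{kpaths}
z^{(k)}_t[h]=(2d)^{-kt}\sum_{\pi^1,\dots,\pi^k}\ \prod_{s=1}^tV_s(\pi^1_s,\dots,\pi^k_s)\prod_{i=1}^kh(\pi^i_t).
\end{equation}
Thus $z_t^{(1)}[h]=z_t[h]:=\sum_xh(x)z_t(x)$. We write $z_t^{(k)}(x)$ when $h=\delta_x$.

\begin{theorem}[Comparison with repelling paths]\label{thm:comp}
Let $1\leqslant k\leqslant N$, and let $\varphi$ be nondecreasing, concave and bounded above on $(0,\infty)$. Then the eigenvalues of $Z_t[h]$ satisfy
\[
\E\,\varphi(\lambda_1\cdots\lambda_k)\geqslant\E\,\varphi\big(z_t^{(k)}[h]\big).
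\]
\end{theorem}

\begin{theorem}[Collapse of the Lyapunov spectrum]\label{thm:lln}
Let $(t,x_t)$ be accessible, with $x_t/t\to u$ and $|u|_1<1$. Then $f(u)=\lim t^{-1}\E\log z_t(x_t)$ exists and depends only on $u$. For every $j=1,\dots,N$, almost surely and in every $L^p$,
\[
\frac1t\log\lambda_j(Z_t(x_t))\to f(u),\qquad\frac1t\log\lambda_j(W_t)\to f:=f(0).
\]
\end{theorem}

The statement fails at $u=e_1$ unless $\xi$ is a.s.\ a multiple of $I$, see Section \ref{sec:links}.

\begin{theorem}[Fluctuation exponent]\label{thm:exp}
Let $0<\chi<1$. Suppose that for some $\delta>0$ and every $p$,
\begin{equation}\label{H}
\|\log z_t(x)-\E\log z_t(x)\|_p\leqslant C_p\,t^\chi\quad\text{whenever }\ \E\log z_t(x)\geqslant t(f-\delta).
\end{equation}
Then $\|\log\lambda_j-tf\|_p=O(t^{\chi+\varepsilon})$ for all $j$, $p$ and $\varepsilon>0$, both for $W_t$ and for $Z_t(0)$ with $t$ even. Hypothesis \eqref{H} holds for every $\chi>1/2$.
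\end{theorem}

Hypothesis \eqref{H} concerns one scalar polymer, and is expected to hold with $\chi=1/3$ for $d=1$. No curvature of $f(u)$ is assumed. In the other direction, $\log\lambda_1$ is within $O(1)$ of the logarithm of a scalar partition function (Lemma \ref{lem:marg}), so the spectrum cannot fluctuate less than the scalar polymer.

\begin{theorem}[Phase diagram]\label{thm:phase}
Suppose also that $\E\xi=I$. Then $W_t$ converges a.s.\ to a matrix $W_\infty$. If the associated scalar polymer is in strong disorder, then $W_\infty=0$ a.s. If it is in weak disorder, then $W_\infty$ is a.s.\ invertible.
\end{theorem}

The last result resolves the spectrum on its own scale, in the weak noise limit. Let $\mathfrak a_1>\mathfrak a_2>\dots$ be the Airy point process of the GUE edge. Let $g_1,g_2,\dots$ be standard Gaussian vectors in $\mathbb C^N$, independent of it and of each other.

\begin{theorem}[Universal law at weak noise]\label{thm:airy}
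Let $d=1$, $\beta=2$, and let $t\to\infty$ through even integers. Let the isotropic law of $\xi$ depend on $t$. Suppose that, for some $\sigma=\sigma_t$ and every Hermitian $A$,
\begin{equation}\label{weak}
\E\xi=I,\qquad\sigma^{-2}\,\E[\tr A(\xi-I)]^2\to\tr A^2,\qquad\E\|\xi-I\|^3=o(\sigma^2),\qquad2t\sigma^4\to\tau^3\in(0,\infty).
\end{equation}
Then, in law,
\begin{equation}\label{limit}
\frac{Z_t(0)}{p_t(0)}\ \longrightarrow\ \mathcal Z_\tau:=2\sqrt{\pi\tau^3}\;e^{-\tau^3/12}\sum_{i\geqslant1}e^{\tau\mathfrak a_i}\,g_ig_i^\dagger.
\end{equation}
Moreover, as $\tau\to\infty$, $\big(\log\lambda_j(\mathcal Z_\tau)+\tau^3/12\big)/\tau\to\mathfrak a_j$ a.s.\ for $j=1,\dots,N$.
\end{theorem}

This covers the noise used in \cite{GBL}, namely $\xi\propto e^{\sigma B}$ with $B$ a GUE matrix.

\subsection{Outline}

Section \ref{sec:map} establishes the comparison with repelling paths. Section \ref{sec:large} shows that repulsion is cheap for scalar paths, which gives Theorems \ref{thm:lln} and \ref{thm:exp}. The phase diagram is obtained in Section \ref{sec:phase}, and the weak noise limit in Section \ref{sec:airy}. Section \ref{sec:links} relates the results to other matrix models. The appendix contains a random matrix computation used in Section \ref{sec:airy}.

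\section{Finite time: mapping to repelling paths}\label{sec:map}

\subsection{Scalar marginals}

Let $\F_s$ be generated by the weights up to time $s$. The following use of isotropy is classical for matrix products \cite{CN,Newman}. See \cite{KS} for related results on matrix Kesten variables.

\begin{lemma}\label{lem:marg}
(i) Let $v$ be an $\F_s$-measurable vector. Given $\F_s$, the field $(v^\dagger Z_t(x)v)_{t\geqslant s}$ is a scalar polymer started from $v^\dagger Z_s(\cdot)v$, with i.i.d.\ weights distributed as $\xi_{11}$.

(ii) For an invertible $g$, the field $gZ_tg^\dagger$ has the law of the matrix polymer started from $gZ_0g^\dagger$.

(iii) $\|\log\lambda_1(Z_t[h])-\log Z_t[h]_{11}\|_p\leqslant C$, uniformly in $t$ and $h$.
\end{lemma}

\begin{proof}
We have $v^\dagger Z_t(x)v=(v^\dagger S_t(x)v)(u^\dagger\xi_{t,x}u)$, where $u$ is the unit vector along $\sqrt{S_t(x)}\,v$, or $u=e_1$ if this vector vanishes. Since $u$ is $\F_{t-1}$-measurable, isotropy gives (i).

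For (ii), write $g\sqrt{S_t(x)}=\sqrt{gS_t(x)g^\dagger}\,O_{t,x}$ with $O_{t,x}$ orthogonal or unitary and $\F_{t-1}$-measurable. The matrices $O_{t,x}\xi_{t,x}O_{t,x}^\dagger$ are again i.i.d.\ copies of $\xi$.

By (ii), $Z_t[h]$ is isotropic, so its top eigenvector $u$ can be taken uniform on the sphere. Then (iii) follows from $|u_1|^2\lambda_1\leqslant Z_t[h]_{11}\leqslant\lambda_1$.
\end{proof}

This lemma does not control $\lambda_N=\min_{|v|=1}v^\dagger Zv$, because the minimizing vector depends on the whole environment.

\subsection{Proof of Theorem \ref{thm:comp}}

Let $\Pi$ be the orthogonal projection onto antisymmetric $k$-tensors, and define
\[
D(X_1,\dots,X_k)=\binom Nk^{-1}\tr\big[\Pi\,(X_1\otimes\dots\otimes X_k)\big].
\]
This is a mixed discriminant \cite{Bapat}. It is multilinear, and it is nonnegative when all $X_i\geqslant0$. On such matrices it is therefore nondecreasing in each argument. Moreover $D(X,\dots,X)$ is the average of the products of $k$ eigenvalues of $X$ with distinct indices. Hence $D(I,\dots,I)=1$, and $D(X,\dots,X)\leqslant\lambda_1\cdots\lambda_k$ for $X\geqslant0$.

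We interpolate between the two models by running the matrix polymer up to time $s$ and the $k$ scalar paths afterwards. Let $q_s(\vec x)$ be the sum \eqref{kpaths} for paths started from $\vec x$ at time $s$, with the factors $V_{s+1},\dots,V_t$. It depends only on the weights after time $s$. Put
\[
\Phi_s=\sum_{\vec x}D\big(Z_s(x_1),\dots,Z_s(x_k)\big)\,q_s(\vec x).
\]
Then $\Phi_0=z_t^{(k)}[h]$ and $\Phi_t=D(Z_t[h],\dots,Z_t[h])\leqslant\lambda_1\cdots\lambda_k$. It suffices to show that $\E\varphi(\Phi_s)\geqslant\E\varphi(\Phi_{s-1})$.

Since $q_{s-1}=P^{\otimes k}(V_sq_s)$ and $D$ is multilinear,
\[
\Phi_{s-1}=\sum_{\vec x}D\big(S_s(x_1),\dots,S_s(x_k)\big)\,V_s(\vec x)\,q_s(\vec x).
\]
We can thus pass from $\Phi_s$ to $\Phi_{s-1}$ by treating the finitely many accessible sites $y$ of layer $s$ one at a time. To treat $y$ means to replace $Z_s(y)$ by $S_s(y)$ and to insert the factors of $V_s$ belonging to $y$. We show that this does not increase the expectation of $\varphi$.

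Condition on all weights except $\xi=\xi_{s,y}$. Group the terms of the current sum according to the number $j$ of coordinates of $\vec x$ equal to $y$. Let $c_j\geqslant0$ be the value of the $j$th group at $\xi=I$.

The group $j=0$ equals $c_0$. The group $j=1$ is linear in $\xi$ and nonnegative for $\xi\geqslant0$, so it equals $\tr A\xi$ with $A\geqslant0$ and $\tr A=c_1$. Since $Z_s(y)\geqslant\lambda_N(\xi)S_s(y)$, the group $j\geqslant2$ is at least $c_j\lambda_N(\xi)^j$. Set $r(\xi)=c_0+\sum_{j\geqslant2}c_j\lambda_N(\xi)^j$. The sum is at least $r(\xi)+\tr A\xi$ before $y$ is treated, and it equals $r(\xi)+c_1\xi_{11}$ afterwards.

Diagonalize $A=c_1\sum_i\alpha_iu_iu_i^\dagger$, with unit vectors $u_i$ and a probability vector $\alpha$. By concavity,
\[
\E\,\varphi\big(r(\xi)+\tr A\xi\big)\geqslant\sum_i\alpha_i\,\E\,\varphi\big(r(\xi)+c_1u_i^\dagger\xi u_i\big)=\E\,\varphi\big(r(\xi)+c_1\xi_{11}\big).
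\]
The equality uses isotropy and the fact that $r(\xi)$ depends only on the spectrum of $\xi$. This proves the theorem. \qed

\subsection{From the determinant to all the eigenvalues}

For real numbers $A$ and $B$, set $U=(\log\lambda_1-A)_+$ and $U'=(B-\log\det Z_t[h])_+$. Since $\det Z_t[h]\leqslant\lambda_1^{N-1}\lambda_N$,
\begin{equation}\label{sandwich}
B-U'-(N-1)(A+U)\ \leqslant\ \log\lambda_N\ \leqslant\ \log\lambda_1\ \leqslant\ A+U.
\end{equation}
The function $\varphi(y)=-(B-\log y)_+^p$ is nondecreasing, concave and bounded above. Lemma \ref{lem:marg} and Theorem \ref{thm:comp} therefore give
\begin{equation}\label{transfer}
\|U\|_p\leqslant\big\|(\log z_t[h]-A)_+\big\|_p+C,\qquad\|U'\|_p\leqslant\big\|(B-\log z_t^{(N)}[h])_+\big\|_p.
\end{equation}
The right-hand sides involve only scalar sums over paths.

\section{Large-time limit: free energy and fluctuations}\label{sec:large}

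\subsection{Scalar estimates}

Let $G_t(x)=\E\log z_t(x)$ for accessible $(t,x)$. It is even in $x$, and concatenation of paths shows that it is superadditive in $(t,x)$. Moreover
\[
-Ct\leqslant G_t(x)\leqslant\E\log w_t\leqslant Ct.
\]
The lower bound follows by keeping one path. The upper bound follows from Jensen's inequality and $\E w_t^\eta\leqslant(2d\,\E\omega^\eta)^t$.

Let $M_s$ be the maximum of $\log\|\xi_{s,x}^{\pm1}\|$ over the accessible sites of layer $s\leqslant t$. By \eqref{moment}, $\|M_s\|_p\leqslant C\log(2t)$. Resampling this layer changes $\log z_t^{(k)}[h]$ by at most $k(M_s+M_s')$, where $M_s'$ is an independent copy of $M_s$. Burkholder's inequality for the martingale that reveals the layers gives
\begin{equation}\label{conc}
\big\|\log z_t^{(k)}[h]-\E\log z_t^{(k)}[h]\big\|_p\leqslant C\sqrt t\,\log(2t).
\end{equation}
In particular \eqref{H} holds for every $\chi>1/2$.

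\subsection{Free energy: proof of Theorem \ref{thm:lln}}

Define $f(u)$ as the upper limit of $G_t(x)/t$ as $t\to\infty$ and $x/t\to u$. Fix $0<\varepsilon<1-|u|_1$. Choose an accessible $(\ell,y)$ with $|y/\ell-u|_1\leqslant\varepsilon^2$ and $G_\ell(y)\geqslant\ell(f(u)-\varepsilon)$. Let $n=\lfloor(1-\varepsilon)t/\ell\rfloor$.

We restrict the sum $z_t^{(k)}(x_t)$ as follows. Path $i$ takes a fixed route to the site $4\ell ie_1$, where it arrives at time $4\ell k$. It then makes $n$ successive displacements $y$, each of duration $\ell$ and otherwise unconstrained. During this stage the $k$ paths cannot meet. Finally it takes a fixed route to $(t,x_t)$. Such a route exists for large $t$, since the remaining time is $\varepsilon t+O(1)$ and the remaining distance is at most $(\varepsilon|u|_1+\varepsilon^2)t+o(t)$.

Each step of a fixed route contributes at least $\E\log(\lambda_N(\xi)/2d)$ to the expected logarithm. Hence
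\[
\E\log z_t^{(k)}(x_t)\geqslant knG_\ell(y)-C\varepsilon t-O(1),
\]
with $C$ independent of $\varepsilon$ and $\ell$. Letting $t\to\infty$ and then $\varepsilon\to0$, we obtain
\begin{equation}\label{kf}
\liminf_{t\to\infty}t^{-1}\E\log z_t^{(k)}(x_t)\geqslant kf(u).
\end{equation}
For $k=1$ this shows that $G_t(x_t)/t\to f(u)$.

Now take $A=\E\log z_t[h]$ and $B=\E\log z_t^{(N)}[h]$. By \eqref{transfer}, \eqref{conc} and the Borel-Cantelli lemma, $U/t$ and $U'/t$ tend to zero a.s.\ and in $L^p$. For $h=\delta_{x_t}$ the theorem follows from \eqref{sandwich} and \eqref{kf}.

For $h=1$, symmetry and superadditivity give
\begin{equation}\label{Gf}
2G_t(x)\leqslant G_{2t}(0)\leqslant2tf.
\end{equation}
The sum $w_t$ has polynomially many terms, so \eqref{conc} with $p$ large yields $A\leqslant tf+o(t)$. Also $B\geqslant Ntf-o(t)$, by \eqref{kf} with $u=0$. We conclude again from \eqref{sandwich}. \qed

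\subsection{Fluctuations: proof of Theorem \ref{thm:exp}}

We must separate $N$ scalar paths at a cost $t^{\chi+o(1)}$. Fix $\varepsilon>0$ with $\chi+\varepsilon<1$, let $t$ be large, and set
\[
\Delta=t^{\chi+\varepsilon},\qquad\Lambda=\Delta\log^3t.
\]
A \emph{move} is an accessible pair $(s,x)$ with $s\geqslant1$. Its cost is $c(s,x)=sf-G_s(x)$, which is subadditive and, by \eqref{Gf}, nonnegative. For space-time points with $\mathsf q-\mathsf p=(s,x)$, the random cost is $\hat c(\mathsf p,\mathsf q)=sf-\log z(\mathsf p,\mathsf q)$. Here $z(\mathsf p,\mathsf q)$ is the scalar partition function from $\mathsf p$ to $\mathsf q$, without the weight at $\mathsf p$.

\paragraph{A good event.}
Let $\mathcal G$ be the event that, for all such pairs of accessible points up to time $t$,
\begin{equation}\label{good}
|\hat c-c|\leqslant\Delta\quad\text{whenever}\quad\min(\hat c,c)\leqslant\max(\delta s/2,\Lambda).
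\end{equation}
On $\mathcal G$ we always have $\hat c\geqslant-\Delta$. We claim that $\PP(\mathcal G^c)$ decays faster than any power of $t$.

By \eqref{H}, \eqref{conc} and a union bound, the following holds outside an event of such small probability: $|\hat c-c|\leqslant\Delta$ when $c\leqslant\delta s$, and $|\hat c-c|\leqslant t^{\varepsilon/2}\sqrt s\leqslant t^{\varepsilon/2}\sqrt{c/\delta}$ when $c>\delta s$. The last bound is at most $\Delta$ if $c\leqslant2\Lambda$. If $c>2\Lambda$ it is less than $c/2$, and then the condition in \eqref{good} is not met. This proves the claim.

\paragraph{Splitting a move.}
Let $0<s'<s\leqslant t$, and suppose that $c(s,x)+3\Delta\leqslant\max\big(\frac\delta2\min(s',s-s'),\Lambda\big)$. Then some $x'$ satisfies
\begin{equation}\label{split}
c(s',x')+c(s-s',x-x')\leqslant c(s,x)+4\Delta.
\end{equation}
Indeed, take an environment in $\mathcal G$ and decompose $z_s(x)$ according to the position at time $s'$. The largest of the polynomially many terms has random costs with $\hat c_1+\hat c_2\leqslant c(s,x)+2\Delta$. Each $\hat c_i$ is then at most $c(s,x)+3\Delta$, so \eqref{good} applies to both.

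As a first consequence we use the standard doubling argument, see e.g.\ \cite{AZ}. Let $m(s)=\min_xc(s,x)$. Since $m(2s)\leqslant c(2s,0)=o(s)$, we can apply \eqref{split} with $t=2s$ to get $2m(s)\leqslant m(2s)+4(2s)^{\chi+\varepsilon}$ for large $s$. Iteration gives $m(s)\leqslant Cs^{\chi+\varepsilon}$. As $c(2s,0)\leqslant2m(s)$, there is a constant $C_0\geqslant1$ such that
\begin{equation}\label{straight}
c(s,0)\leqslant C_0\Delta\quad\text{for all even }s\leqslant t.
\end{equation}

\paragraph{Confining a move.}
For $\theta\geqslant\Delta$ define the reach
\[
R(\ell,\theta)=\max\{|x\cdot e_1|:\ s\leqslant\ell,\ c(s,x)\leqslant\theta\}.
\]
It lies in $[1,\ell]$ and is nondecreasing in $\theta$. For $\theta\leqslant\Lambda/2$ and $2\ell\leqslant t$, \eqref{split} gives
\begin{equation}\label{reach}
R(2\ell,\theta)\leqslant2R(\ell,\theta+4\Delta).
\end{equation}

Consider on $\mathcal G$ a move from $\mathsf p$ to $\mathsf q$, of duration $s\leqslant\ell$ and cost at most $\theta\leqslant\Lambda/2$. Its paths have total weight at least $e^{sf-\theta-\Delta}$. If an intermediate point $\mathsf r$ has $c(\mathsf r-\mathsf p)>\theta+4\Delta$, then $\hat c(\mathsf p,\mathsf r)\geqslant\theta+3\Delta$ by \eqref{good}. The paths through $\mathsf r$ then weigh at most $e^{sf-\theta-2\Delta}$. There are polynomially many points $\mathsf r$. Hence the paths whose first coordinate stays within $R(\ell,\theta+4\Delta)$ of its initial value have total weight at least $e^{sf-\Lambda}$.

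\paragraph{Choice of scales.}
Choose $J$ with $t/(16N)<2^J\leqslant t/(8N)$, and put $\ell_i=2^{J-i}$ for $0\leqslant i\leqslant J$. Start from $\theta_{-1}=C_0\Delta$. Let $\theta_i$ be the first of the numbers $\theta_{i-1}+4\Delta,\ \theta_{i-1}+8\Delta,\dots$ for which
\[
R(\ell_i,\theta_i+4\Delta)\leqslant2R_i,\qquad R_i:=R(\ell_i,\theta_i).
\]
Each failed trial doubles the reach, so there are at most $\log_2t$ failures for each $i$. Thus all $\theta_i$ are $O(\Delta\log^2t)$, and in particular at most $\Lambda/2$. We have $R_J=1$, and $R_{i-1}\leqslant2R_i$ by \eqref{reach}.

Choose a move $(s_i,x_i)$ with $s_i\leqslant\ell_i$, cost at most $\theta_i$ and $x_i\cdot e_1=R_i$. On $\mathcal G$, each of the moves $(s_i,\pm x_i)$ can be confined within distance $2R_i$ in the first coordinate, with weight at least $e^{s_if-\Lambda}$. By \eqref{straight}, the moves $(s,0)$ with even $s\leqslant\ell_0$ can be confined in the same way within distance $2R_0$.

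\paragraph{Separating the paths.}
Let $t$ be even. Bring path $j$ by a fixed route to $6je_1$ at time $6N$. We call \emph{gaps} the differences between the first coordinates of consecutive paths. They now exceed $4R_J$.

For $i=J,\dots,1$, suppose that all gaps exceed $4R_i$. For each $j=1,\dots,N-1$, do the following twice: paths $1,\dots,j$ make the confined move $(s_i,-x_i)$, while the others make the confined move $(s_i,x_i)$. The paths cannot meet during these moves. At the end all gaps exceed $8R_i\geqslant4R_{i-1}$, so the construction can continue.

This opening stage lasts at most $6N+2N\ell_0<t/2$, and it leaves gaps larger than $4R_0$. The closing stage consists of the opposite displacements in reverse order, timed to end at $(t,0)$. Each of its moves starts with gaps at least as large as the corresponding opening move. Between the two stages all paths make at most $16N+1$ confined moves $(s,0)$, with even $s\leqslant\ell_0$.

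Each path makes $O(\log t)$ moves, and contacts can occur only during the first and last $6N$ steps. On $\mathcal G$ we thus have $\log z_t^{(N)}(0)\geqslant Ntf-C\Lambda\log t$, up to a contribution from these steps that is bounded in $L^p$. The event $\mathcal G^c$ is negligible, since keeping one fixed $N$-tuple of paths gives a lower bound that is $O(t)$ in $L^{2p}$. Therefore
\[
\big\|(Ntf-\log z_t^{(N)}(0))_+\big\|_p=O(\Delta\log^4t).
\]
The same bound follows for $z_t^{(N)}[1]$, by adding one step when $t$ is odd. Since $\hat c\geqslant-\Delta$ on $\mathcal G$ and $\|\log w_t\|_{2p}=O(t)$, we also have $\|(\log w_t-tf)_+\|_p=O(\Delta)$, and $z_t(0)\leqslant w_t$. We conclude from \eqref{sandwich} and \eqref{transfer} with $A=tf$ and $B=Ntf$, as $\varepsilon$ is arbitrary. \qed

\section{Weak and strong disorder}\label{sec:phase}

We prove Theorem \ref{thm:phase}. Since $\E\xi=I$, $W_t$ is a martingale of positive matrices, and it converges a.s. In strong disorder its diagonal entries tend to zero by Lemma \ref{lem:marg}, so $W_\infty=0$.

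Assume weak disorder. Then $f=0$. We may assume that $\omega$ is not constant, since otherwise $\xi=I$ by isotropy. The endpoint of the polymer is described by the matrix-valued measure
\[
\mu_s(x)=W_s^{-1/2}Z_s(x)W_s^{-1/2},\qquad\sum_x\mu_s(x)=I,\qquad\mu_s^*=\max_x\|\mu_s(x)\|.
\]

\subsection{A delocalized endpoint preserves the rank}

Recall that $w_t\to w_\infty$ in $L^1$ \cite{CY}. Indeed, decomposing paths at time $t$ gives $\E[w_\infty|\F_t]=w_t\,\E w_\infty$ with $\E w_\infty>0$, so $w_t$ is uniformly integrable.

Let $w_t^x$ be the scalar martingale started at $x$. The variables $\min(w_R^x,R)$ approximate $w_\infty^x$ in $L^1$ with an error $r_R$ that vanishes as $R\to\infty$. They are independent at distances larger than $2R$. Hence, for any finitely supported probability vector $\rho$ with $\max\rho\leqslant\delta$,
\[
\E\Big|\sum_x\rho(x)w_\infty^x-1\Big|\leqslant\inf_R\Big(2r_R+R(4R+1)^{d/2}\sqrt\delta\Big)=:\varepsilon(\delta),
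\]
and $\varepsilon(\delta)\to0$ as $\delta\to0$.

Let $\widetilde W=W_s^{-1/2}W_\infty W_s^{-1/2}$, and let $v$ be a unit vector. By Lemma \ref{lem:marg}(i), given $\F_s$, the variable $v^\dagger\widetilde Wv$ is distributed as the sum above with $\rho(x)=v^\dagger\mu_s(x)v$. By polarization, finitely many fixed vectors $v$ control the norm. So $\E[\|\widetilde W-I\|\,|\F_s]\leqslant C\varepsilon(\delta)$ on $\{\mu_s^*\leqslant\delta\}$. Fix $\delta$ with $C\varepsilon(\delta)\leqslant1/2$. Markov's inequality gives
\begin{equation}\label{half}
\PP(\det W_\infty>0\,|\F_s)\geqslant\tfrac12\quad\text{on }\{\mu_s^*\leqslant\delta\}.
\end{equation}

\subsection{A localized endpoint lowers the determinant}

We adapt the scalar relation between localization and decay \cite{CSY}. Let $M=W_s^{-1/2}W_{s+1}W_s^{-1/2}$, and let $\kappa(y)=y-1-\log y$, a convex nonnegative function. Since $\E[M|\F_s]=I$, Hadamard's inequality gives, for any $\F_s$-measurable unit vector $v$,
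\[
\E[-\log\det M\,|\F_s]=\E[\tr M-N-\log\det M\,|\F_s]\geqslant\E[\kappa(v^\dagger Mv)\,|\F_s]\geqslant0.
\]
On $\{\mu_s^*>\delta\}$, choose $v$ with $v^\dagger\mu_s(x)v>\delta$ for some $x$. Then $v^\dagger Mv$ is a convex combination of independent copies of $\omega$, with one coefficient at least $\delta/2d$. Averaging over the other copies by Jensen's inequality shows that the last expectation is at least
\[
c:=\E\,\kappa\Big(1+\frac\delta{2d}(\omega-1)\Big)>0.
\]
Summing over $s$ and using Theorem \ref{thm:lln} with $f=0$,
\[
c\sum_{s<t}\PP(\mu_s^*>\delta)\leqslant-\E\log\det W_t=o(t).
\]
Thus $\PP(\mu_s^*\leqslant\delta)\to1$ along a subsequence. By L\'evy's zero-one law, the conditional probability in \eqref{half} converges to the indicator of $\{\det W_\infty>0\}$. This indicator must therefore equal $1$ a.s. \qed

\section{The case $d=1$, $\beta=2$: weak noise and the Airy process}\label{sec:airy}

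We prove Theorem \ref{thm:airy} in two stages. We first show that the limit does not depend on the weights, and then compute it for one convenient choice.

\subsection{Duality and universality}

Scalar proofs of universality use the multilinear expansion of the partition function \cite{AKQ,CSZ}, which \eqref{model} lacks. We use a self-duality instead. Consider weights $\xi$ and $\xi'$ that satisfy \eqref{weak} with the same $\sigma$. For $A\geqslant0$, let $\phi(A)=\E e^{-\tr A\xi}$ and $\phi'(A)=\E e^{-\tr A\xi'}$. Both depend only on the spectrum of $A$.

Fix $B\geqslant0$. Run an independent polymer backwards in time with the weights $\xi'$:
\[
\hat S_t=\frac{B}{p_t(0)}\,\delta_0,\qquad\hat Z_s(x)=\sqrt{\hat S_s(x)}\;\xi'_{s,x}\sqrt{\hat S_s(x)},\qquad\hat S_{s-1}=P\hat Z_s.
\]
Set $\mathcal L_s=\E\exp\big(-\sum_x\tr Z_s(x)\hat S_s(x)\big)$ and $A_{s,x}=\sqrt{S_s(x)}\,\hat S_s(x)\sqrt{S_s(x)}$. Exchanging $S$ and $\hat S$ in $A_{s,x}$ does not change its spectrum. Also $\sum_x\tr Z_{s-1}\hat S_{s-1}=\sum_x\tr S_s\hat Z_s$, since $P$ is symmetric. Averaging over layer $s$ gives
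\[
\mathcal L_s=\E\prod_x\phi(A_{s,x}),\qquad\mathcal L_{s-1}=\E\prod_x\phi'(A_{s,x}).
\]
Now $\mathcal L_t$ is the Laplace transform of $Z_t(0)/p_t(0)$ for the weights $\xi$. The case $\phi=\phi'$ shows that $\mathcal L_0$ is the same transform for the weights $\xi'$. In general,
\begin{equation}\label{lind}
|\mathcal L_t-\mathcal L_0|\leqslant\sum_{s,x}\E|\phi(A_{s,x})-\phi'(A_{s,x})|.
\end{equation}

Put $a=\tr A$ and $X=\tr A(\xi-I)$, so that $|X|\leqslant a\|\xi-I\|$ and $a+X\geqslant0$. The remainder $|e^{-a-X}-e^{-a}(1-X+X^2/2)|$ is at most $|X|^3e^{-a/2}$ when $\|\xi-I\|\leqslant1/2$, and is always at most $X^2$. So it never exceeds $2a^2\|\xi-I\|^3$. By \eqref{weak}, uniformly in $A\geqslant0$,
\begin{equation}\label{taylor}
|\phi(A)-\phi'(A)|\leqslant o(\sigma^2)\,(\tr A)^2.
\end{equation}

By Lemma \ref{lem:marg}(i), the diagonal entries of $S_s$ come from scalar polymers whose weights have mean $1$ and variance at most $2\sigma^2$. Expanding in the centred weights and using $p_n(x)^2\leqslant n^{-1/2}p_n(x)$, we get
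\[
\E\,S_s(x)_{ii}^2\leqslant p_s(x)\sum_{k\geqslant0}(2\sigma^2)^k\sum_{\substack{n_0+\dots+n_k=s\\ n_l\geqslant1}}\ \prod_ln_l^{-1/2}
\leqslant\frac{p_s(x)}{\sqrt s}\sum_{k\geqslant0}\frac{(k+1)^{3/2}(2\sigma^2\sqrt{\pi s})^k}{\Gamma(k/2+1)}\leqslant\frac{Cp_s(x)}{\sqrt s}.
\]
In the middle step we singled out an $n_l\geqslant s/(k+1)$ and bounded the remaining sum by a Dirichlet integral. The same estimate applies to the backward polymer. Since $\tr A_{s,x}\leqslant\tr S_s(x)\,\tr\hat S_s(x)$ and the two factors are independent,
\[
\sum_{s,x}\E(\tr A_{s,x})^2\leqslant\frac C{p_t(0)^2}\sum_{s=1}^t\sum_x\frac{p_s(x)\,p_{t-s}(x)}{\sqrt{s(t-s+1)}}\leqslant\frac C{p_t(0)}=O(\sigma^{-2}).
\]
By \eqref{lind} and \eqref{taylor}, the two Laplace transforms differ by $o(1)$. It is therefore enough to prove \eqref{limit} for one family of weights satisfying \eqref{weak}.

\subsection{Inverse-Wishart weights and triangular matrices}

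A complex $K\times K$ Wishart matrix with $n>K-1$ degrees of freedom is unitarily invariant. It can be written $XX^\dagger$, where $X$ is lower triangular with independent entries, standard complex Gaussian below the diagonal and with $X_{kk}^2\sim\mathrm{Gamma}(n-k+1)$ \cite{Forrester}. For any $K\times N$ isometry $u$, the inverse of $u^\dagger(XX^\dagger)^{-1}u$ is then $N\times N$ Wishart with $n-K+N$ degrees of freedom. To see this, take for $u$ the last $N$ coordinate vectors.

Let $\nu=\sigma^{-2}$, and let $\Xi^{-1}$ be $N\times N$ Wishart with $\nu+N-1$ degrees of freedom. Then $1/\Xi_{11}\sim\mathrm{Gamma}(\nu)$. The weight $\xi=(\nu-1)\Xi$ has mean $I$, and $\sqrt\nu(\xi-I)$ converges to a GUE matrix together with its moments. So \eqref{weak} holds.

Set $m=t/2+1$. With i.i.d.\ copies $\Xi^{ij}$ of $\Xi$, define for $1\leqslant i,j\leqslant m$
\[
Y_{i,j}=\sqrt{Y_{i-1,j}+Y_{i,j-1}}\ \Xi^{ij}\sqrt{Y_{i-1,j}+Y_{i,j-1}},\qquad Y_{0,j}=\delta_{j1}I,\quad Y_{i,0}=0.
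\]
This is \eqref{model} in rotated coordinates, up to normalization and an extra weight at the origin. By Lemma \ref{lem:marg}(ii),
\begin{equation}\label{Y}
\E Y_{m,m}=\bar y\,I,\qquad\bar y=\binom{2m-2}{m-1}(\nu-1)^{1-2m},\qquad\frac{Y_{m,m}}{\bar y}\overset{\rm law}=\sqrt{\xi_0}\,\frac{Z_t(0)}{p_t(0)}\sqrt{\xi_0},
\end{equation}
where the independent weight $\xi_0$ tends to $I$ in probability.

We now realize $Y_{m,m}$ as a limit of linear objects. Let $T_1,\dots,T_m$ be i.i.d.\ lower triangular matrices with independent entries, each made of $m\times m$ blocks of size $K\geqslant N$. The diagonal blocks are copies of $X$ with $n=\nu+K-1$. The blocks below the diagonal are standard complex Gaussian. Let $x_1,\dots,x_{mK}$ be the eigenvalues of $TT^\dagger$, where $T=T_1\cdots T_m$.

\begin{lemma}\label{lem:tri}
For fixed $m$ and $\nu>1$, the matrix $K^{-m}\sum_lx_l^{-1}g_lg_l^\dagger$ converges in law to $Y_{m,m}$ as $K\to\infty$, and its mean converges to $\bar yI$. Here the $g_l$ are independent of $T$.
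\end{lemma}

\begin{proof}
Let $\Psi_0$ be an independent $mK\times N$ standard Gaussian matrix, and let $\Psi_i=T_i^{-1}\Psi_{i-1}$. Then $\Psi_m^\dagger\Psi_m=\Psi_0^\dagger(TT^\dagger)^{-1}\Psi_0$ has the law of $\sum_lx_l^{-1}g_lg_l^\dagger$.

Cut $\Psi_i$ into $K\times N$ blocks $\Psi_{i,j}$, and put $Q_{i,j}=K^{-j}\Psi_{i,j}^\dagger\Psi_{i,j}$. Thus $Q_{0,j}\to\delta_{j1}I$. Forward substitution gives
\[
\Psi_{i,j}=(T_i)_{jj}^{-1}v,\qquad v=\Psi_{i-1,j}-\sum_{l<j}(T_i)_{jl}\Psi_{i,l}.
\]
Reveal the block rows in lexicographic order of $(i,j)$. By the property of Wishart matrices recalled above, $Q_{i,j}=\sqrt V\,\Xi^{ij}\sqrt V$ with $V=K^{-j}v^\dagger v$. Here $\Xi^{ij}$ is a copy of $\Xi$, independent of $v$ and of the past.

Given the past, the sum in $v$ is distributed as $\Gamma\sqrt\Sigma$, where $\Gamma$ is $K\times N$ standard Gaussian and $\Sigma=\sum_{l<j}K^lQ_{i,l}$. By induction the earlier $Q$'s are tight. We have $\Gamma^\dagger\Gamma/K\to I$, and the cross term $\Psi_{i-1,j}^\dagger\Gamma\sqrt\Sigma$ is $O(K^{j-1/2})$ in probability. Hence $V=Q_{i-1,j}+Q_{i,j-1}+o(1)$ in probability, with $Q_{i,0}=0$.

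It follows that $(Q_{i,j})\to(Y_{i,j})$ jointly in law, and that $K^{-m}\Psi_m^\dagger\Psi_m=\sum_jK^{j-m}Q_{m,j}\to Y_{m,m}$. The means converge because $(\nu-1)\E Q_{i,j}=\E Q_{i-1,j}+\sum_{l<j}K^{l+1-j}\E Q_{i,l}$.
\end{proof}

\subsection{The edge limit}

Put $b=\nu/2$, so that $m/b^2\to\tau^3$. With $\psi$ the digamma function, define
\[
\gamma=m\big(2\psi(b)-\psi(b+K)\big),\qquad y_l=\gamma-\log x_l.
\]
Appendix \ref{app} proves the following. If $K=K(t)$ and $m/K\to0$, the points $y_l$ form a determinantal process whose kernel converges locally uniformly to that of $\{\tau\mathfrak a_i\}$.

From $\psi(b)=\log(b-\frac12)+\frac1{24b^2}+O(b^{-3})$ and Stirling's formula,
\[
\bar y\,e^{2m\psi(b)}\sim\frac{\nu}{4\sqrt{\pi m}}\;e^{m/(12b^2)}\ \longrightarrow\ \frac{e^{\tau^3/12}}{2\sqrt{\pi\tau^3}}=:A_\tau.
\]
It is known that $A_\tau=\E\sum_ie^{\tau\mathfrak a_i}$ \cite{Okounkov,BG}. For fixed $t$, $e^\gamma K^m\to e^{2m\psi(b)}$ as $K\to\infty$. By Lemma \ref{lem:tri}, we can let $K(t)$ grow so fast that two further properties hold. First, $\E\sum_le^{y_l}\to A_\tau$. Second, the L\'evy-Prokhorov distance between the laws of $\sum_le^{y_l}g_lg_l^\dagger$ and $e^{2m\psi(b)}Y_{m,m}$ tends to zero.

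For each $L$, the part of this sum with $|y_l|\leqslant L$ converges in law to the corresponding part of $\sum_ie^{\tau\mathfrak a_i}g_ig_i^\dagger$, and its mean converges too. Since the total means converge, the mean trace of the remainder tends to $N\,\E\sum_ie^{\tau\mathfrak a_i}\mathbf 1_{|\tau\mathfrak a_i|>L}$. This vanishes as $L\to\infty$. So the whole sum converges in law, and \eqref{Y} gives \eqref{limit}.

Finally, for $\tau\geqslant1$ and $j\leqslant N$, the min-max principle gives
\[
e^{\tau\mathfrak a_j}\,\lambda_j\Big(\sum_{i\leqslant j}g_ig_i^\dagger\Big)\leqslant\lambda_j\Big(\sum_ie^{\tau\mathfrak a_i}g_ig_i^\dagger\Big)\leqslant e^{(\tau-1)\mathfrak a_j}\sum_{i\geqslant j}e^{\mathfrak a_i}|g_i|^2.
\]
The factors that do not depend on $\tau$ are a.s.\ positive and finite. This proves the last assertion of Theorem \ref{thm:airy}. \qed

\section{Links with other matrix models}\label{sec:links}

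\subsection{Products of random matrices}

A single path reaches $(t,te_1)$, and $Z_t(te_1)$ is an isotropic multiplicative random walk. The sum of its $k$ largest growth rates is $\E\log\det(\xi_{ij})_{i,j\leqslant k}-k\log2d$ \cite{Newman}. The first two rates thus differ by
\[
-\E\log\big(1-|\xi_{12}|^2/\xi_{11}\xi_{22}\big),
\]
which is positive unless $\xi$ is a.s.\ a multiple of $I$. The collapse in Theorem \ref{thm:lln} is an effect of space: inside the light cone there is room for $N$ paths to avoid each other at no extensive cost.

\subsection{Sums over paths of Gaussian matrices}

The conclusion of \cite{GBL} also mentions path sums with matrix amplitudes, as in network models of localization. The Gaussian case is contained in \eqref{model}. Attach an independent standard $N\times N$ Ginibre matrix to each space-time edge. Let $\Psi_t(x)$ be $(2d)^{-t/2}$ times the sum, over paths to $(t,x)$, of the ordered products of these matrices.

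Put $Z_t=\Psi_t\Psi_t^\dagger$. Given the past, the matrices $\Psi_t(x)$ are independent, and each is distributed as $\sqrt{(PZ_{t-1})(x)}$ times a Ginibre matrix. So $Z_t$ is the matrix polymer with Wishart weights. Theorems \ref{thm:comp}--\ref{thm:exp}, and Theorem \ref{thm:phase} after normalization, describe the squared singular values of these interfering path sums.

\subsection{Solvable and scalar models}

For the real inverse-Wishart polymer of \cite{ABO,BO} with parameter $2\theta>\frac{N-1}2$, one has $1/\xi_{11}\sim\mathrm{Gamma}(2\theta-\frac{N-1}2)$. Theorem \ref{thm:lln}, Lemma \ref{lem:marg}(ii) and the scalar free energy of \cite{Sep} give $n^{-1}\log\det Z(n,n)\to-2N\psi(\theta-\frac{N-1}4)$ a.s., in the notation of \cite{BO}. Their Conjecture 1.13 is thus one instance of a statement that needs no solvability.

For $N=1$, \eqref{limit} is the solution of the KPZ equation in the form given by Borodin and Gorin \cite{BG}. For general $N$, the Airy points in their formula become the limiting logarithms of the eigenvalues. The same points are expected to govern the free energies of mutually avoiding polymers, as argued by De Luca and Le Doussal \cite{DL}, which is consistent with Theorem \ref{thm:comp}. Comparisons in concave order between two scalar polymers appear in \cite{Junk}.

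\section{Conclusion}

For isotropic weights satisfying \eqref{moment}, the lower eigenvalues of a matrix polymer are controlled by repelling scalar paths. In every dimension $d\geqslant1$ this gives a single free energy inside the light cone. For weights of mean $I$ it rules out phases of intermediate rank. For a free endpoint or an endpoint on the time axis, it bounds the fluctuations of the whole spectrum by any scalar exponent satisfying \eqref{H}. For $d=1$ and weak complex noise as in \eqref{weak}, non-commutativity appears on the KPZ scale, where the eigenvalues separate into the top $N$ Airy points.

Several questions remain open. Theorem \ref{thm:comp} is one-sided, and we have not shown that it is sharp on the fluctuation scale at fixed noise. The Airy statistics are obtained by letting first $t\to\infty$ and then $\tau\to\infty$, and only for $\beta=2$. We expect $\mathcal Z_\tau$ to describe the Hermitian version of the equation of \cite{KL}, but we have not constructed that equation. Finally, all the arguments use isotropy.

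\appendix

\section{Products of triangular matrices and the Airy kernel}\label{app}

The computation extends the one for a single triangular matrix in \cite{FW}. Let $M=mK$. The squared diagonal entries of $T_i$ are $\mathrm{Gamma}(c_l)$ variables, $l=1,\dots,M$, where each of the values $\nu,\dots,\nu+K-1$ occurs $m$ times. We first take distinct $c_l>0$, and recover these values by continuity.

\paragraph{Joint density.}
For $c_l=M-l+1$, the matrix $TT^\dagger$ is distributed as $GG^\dagger$, with $G$ a product of $m$ square Ginibre matrices. It is unitarily invariant. By \cite{AKW}, its eigenvalue density is proportional to $\prod_{i<j}(x_j-x_i)\det[W_q(x_i)]$, where $W_q$ has Mellin transform $\Gamma(z)^{m-1}\Gamma(z+q)$ for $0\leqslant q<M$.

General parameters tilt this law by $\prod_l(D_l/D_{l-1})^{c_l-M+l-1}$, where the $D_l$ are the leading principal minors of $TT^\dagger$. By the Gelfand-Naimark integral (see \cite{KK}), the unitary average of this factor is proportional to $\det[x_i^{c_l-1}]/\prod_{i<j}(x_j-x_i)$. The eigenvalue density is therefore proportional to $\det[x_i^{c_l-1}]\det[W_q(x_i)]$, a biorthogonal ensemble.

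\paragraph{Kernel.}
In the variable $y=-\log x$, the function biorthogonal to $e^{-c_ly}$ is
\[
\frac1{2\pi i}\int_{b+i\mathbb R}L_l(w)\,\frac{\Gamma(w)^m}{\Gamma(c_l)^m}\,e^{wy}\,dw,
\]
where $L_l$ is the Lagrange polynomial with $L_l(c_{l'})=\delta_{ll'}$. Writing the sum over $l$ as a sum of residues, we obtain the kernel
\[
\frac1{(2\pi i)^2}\oint dz\int_{b+i\mathbb R}dw\ \frac{F(w)}{F(z)}\,\frac{e^{wy-zy'}}{w-z},\qquad F(z)=\Gamma(z)^m\prod_{k=0}^{K-1}(\nu+k-z)^m.
\]
The $z$ contour encircles $[\nu,\nu+K-1]$ and stays to the right of $b=\nu/2$.

Let $\mathcal E(u)=(1+u)e^{-u}$. The Weierstrass product for $\Gamma$ gives
\[
F(b+\zeta)=F(b)\,e^{\gamma\zeta}H(\zeta),\qquad H(\zeta)=\prod_{k=0}^{K-1}\mathcal E\Big(\frac{-\zeta}{b+k}\Big)^m\ \prod_{k=0}^\infty\mathcal E\Big(\frac\zeta{b+k}\Big)^{-m}.
\]
By Stirling's formula, the contours can be opened into rays issuing from $b$. Up to conjugation, the kernel of the points $y_l=\gamma-\log x_l$ becomes
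\begin{equation}\label{kernel}
\frac1{(2\pi i)^2}\int_{\mathcal C}dz\int_{-\mathcal C}dw\ \frac{H(w)}{H(z)}\,\frac{e^{wy-zy'}}{z-w},\qquad\mathcal C=\{r(1\pm i):r\geqslant0\}.
\end{equation}
Both contours are oriented upwards, and the singularity at $z=w=0$ is integrable.

\paragraph{Limit.}
Suppose that $b\to\infty$, $m/b^2\to\tau^3$ and $m/K\to0$. Since $\log\mathcal E(u)=-u^2/2+u^3/3+O(u^4)$, for fixed $\zeta$,
\[
\log H(\zeta)=-\frac{2m\zeta^3}3\sum_{k\geqslant0}\frac1{(b+k)^3}+O\Big(\frac m{b^3}+\frac mK\Big)\ \longrightarrow\ -\frac{\tau^3\zeta^3}3.
\]
For $u\geqslant0$, there is an absolute constant $c>0$ such that
\[
|\mathcal E(u(1\pm i))|^2=(1+2u+2u^2)e^{-2u}\leqslant e^{-c\min(u,u^3)},\qquad|\mathcal E(-u(1\pm i))|^2=(1-2u+2u^2)e^{2u}\geqslant e^{c\min(u,u^3)}.
\]
Indeed, these functions equal $1$ at $u=0$ and have derivatives $\mp4u^2e^{\mp2u}$. Keep in $H$ only the factors of the infinite product with $b+k\geqslant r$. For $\zeta=r(1\pm i)$ this gives
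\[
\max\big(|H(\zeta)|^{-1},|H(-\zeta)|\big)\leqslant\exp\Big(-\frac{c'mr^3}{\max(b,r)^2}\Big)\leqslant\exp\big(-c''\min(r^3,b^2r)\big).
\]
Dominated convergence therefore applies to \eqref{kernel}, uniformly for bounded $y$ and $y'$. The limit is the standard double integral for $\tau^{-1}K_{\rm Ai}(y/\tau,y'/\tau)$, which is the kernel of $\{\tau\mathfrak a_i\}$.

\begin{thebibliography}{99}

\bibitem{GBL} T. Gauti\'e, J.-P. Bouchaud, P. Le Doussal, {\it Matrix Kesten recursion, inverse-Wishart ensemble and fermions in a Morse potential}. J. Phys. A {\bf 54}, 255201 (2021).

\bibitem{Comets} F. Comets, {\it Directed Polymers in Random Environments}. Lecture Notes in Math. {\bf 2175}, Springer (2017).

\bibitem{CY} F. Comets, N. Yoshida, {\it Directed polymers in random environment are diffusive at weak disorder}. Ann. Probab. {\bf 34}, 1746 (2006).

\bibitem{Sep} T. Sepp\"al\"ainen, {\it Scaling for a one-dimensional directed polymer with boundary conditions}. Ann. Probab. {\bf 40}, 19 (2012).

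\bibitem{AKQ} T. Alberts, K. Khanin, J. Quastel, {\it The intermediate disorder regime for directed polymers in dimension $1+1$}. Ann. Probab. {\bf 42}, 1212 (2014).

\bibitem{ACQ} G. Amir, I. Corwin, J. Quastel, {\it Probability distribution of the free energy of the continuum directed random polymer in $1+1$ dimensions}. Comm. Pure Appl. Math. {\bf 64}, 466 (2011).

\bibitem{CLR} P. Calabrese, P. Le Doussal, A. Rosso, EPL {\bf 90}, 20002 (2010); V. Dotsenko, EPL {\bf 90}, 20003 (2010); T. Sasamoto, H. Spohn, Phys. Rev. Lett. {\bf 104}, 230602 (2010).

\bibitem{BG} A. Borodin, V. Gorin, {\it Moments match between the KPZ equation and the Airy point process}. SIGMA {\bf 12}, 102 (2016).

\bibitem{OC} N. O'Connell, {\it Interacting diffusions on positive definite matrices}. arXiv:1910.03389.

\bibitem{ABO} J. Arista, E. Bisi, N. O'Connell, {\it Matrix Whittaker processes}. arXiv:2203.14868.

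\bibitem{KL} A. Krajenbrink, P. Le Doussal, {\it Integrable matrix probabilistic diffusions and the matrix stochastic heat equation}. arXiv:2410.01764.

\bibitem{BO} G. Barraquand, Z. Ouyang, {\it Stationary inverse-Wishart polymers}. arXiv:2511.14375.

\bibitem{CN} J. E. Cohen, C. M. Newman, {\it The stability of large random matrices and their products}. Ann. Probab. {\bf 12}, 283 (1984).

\bibitem{Newman} C. M. Newman, {\it The distribution of Lyapunov exponents: exact results for random matrices}. Commun. Math. Phys. {\bf 103}, 121 (1986).

\bibitem{KS} B. Ko{\l}odziejek, K. Szpojankowski, {\it On the empirical spectral distribution of matrix perpetuities}. arXiv:2605.31054.

\bibitem{Bapat} R. B. Bapat, {\it Mixed discriminants of positive semidefinite matrices}. Linear Algebra Appl. {\bf 126}, 107 (1989).

\bibitem{AZ} K. S. Alexander, N. Zygouras, {\it Subgaussian concentration and rates of convergence in directed polymers}. Electron. J. Probab. {\bf 18} (2013).

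\bibitem{CSY} F. Comets, T. Shiga, N. Yoshida, {\it Directed polymers in a random environment: path localization and strong disorder}. Bernoulli {\bf 9}, 705 (2003).

\bibitem{CSZ} F. Caravenna, R. Sun, N. Zygouras, {\it Polynomial chaos and scaling limits of disordered systems}. J. Eur. Math. Soc. {\bf 19}, 1 (2017).

\bibitem{Forrester} P. J. Forrester, {\it Log-Gases and Random Matrices}. Princeton University Press (2010).

\bibitem{Okounkov} A. Okounkov, {\it Generating functions for intersection numbers on moduli spaces of curves}. Int. Math. Res. Not. {\bf 2002}, 933 (2002).

\bibitem{DL} A. De Luca, P. Le Doussal, {\it Mutually avoiding paths in random media and largest eigenvalues of random matrices}. Phys. Rev. E {\bf 95}, 030103 (2017).

\bibitem{Junk} S. Junk, {\it Comparison of partition functions in a space-time random environment}. J. Stat. Phys. {\bf 181}, 95 (2020).

\bibitem{FW} P. J. Forrester, D. Wang, {\it Muttalib-Borodin ensembles in random matrix theory: realisations and correlation functions}. Electron. J. Probab. {\bf 22} (2017).

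\bibitem{AKW} G. Akemann, M. Kieburg, L. Wei, {\it Singular value correlation functions for products of Wishart random matrices}. J. Phys. A {\bf 46}, 275205 (2013).

\bibitem{KK} M. Kieburg, H. K\"osters, {\it Exact relation between singular value and eigenvalue statistics}. Random Matrices Theory Appl. {\bf 5}, 1650015 (2016).

\end{thebibliography}
\end{document}
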